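# Truthful Learning with Posted Click Prices for Multi-Parameter Auctions under Allocation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising platform has to learn click-through rates while selling clicks to advertisers who hold private values for many different ads. We ask for three properties at once: exact truthfulness, low welfare regret, and per-click prices that always lie between zero and the bid. Babaioff, Kleinberg and Slivkins (2013) left open whether the first two are compatible, even with a single slot and unrestricted payments. We obtain all three under every downward-closed allocation constraint. With $m$ ads, at most $s$ of which can be shown together, our mechanism is truthful in expectation for every vector of click-through rates and has regret $O(s\sqrt{mT}\log^{3/2}T)$ in $T$ rounds. For every fixed $s$, this is optimal up to logarithmic factors. The mechanism withholds some impressions, and we prove that this is necessary: without rebates, a truthful and individually rational mechanism that always fills its slot has linear regret.

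## 1 INTRODUCTION

In a pay-per-click auction, the worth of an impression is the product of the advertiser's value for a click and the probability of that click. The platform must elicit the first factor and learn the second. Most of the theory of this problem gives each advertiser one private number. In practice, an advertiser values its ads differently, and the platform fills several slots under matching, capacity or exclusion constraints.

Two difficulties have remained. First, for advertisers with several values, the truthful mechanism of Babaioff et al. (2013) improves on showing a random ad but has no sublinear regret guarantee. Second, even with one value per advertiser, the $\sqrt T$-regret mechanism of Babaioff et al. (2015) relies on rebates. With a small probability $\delta$, it pays an advertiser about $1/\delta$ times the reported value of the clicks received. This paper removes both difficulties with one mechanism.

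**Main Challenges:** The first challenge concerns the *allocation*. With several private values, truthfulness requires the vector of expected clicks to be a subgradient of a convex function of the bids. This condition is exact, and every exploratory impression counts toward it.

The second challenge concerns the *prices*. An advertiser should pay for the welfare that it displaces, but a low-regret learner soon stops sampling the displaced ads. Importance weighting gives an unbiased estimate of the displaced welfare. That estimate, however, can be negative or far above the bid.

**Quotas with Audited Prices (QAP):** Our mechanism auctions *quotas* of expected clicks, which are conservative estimates of the click-through rates. Each ad in turn receives a discount proportional to the current confidence width, and this drives exploration. Two copies of the auction use independent, heavy-tailed multipliers on their discounts. The extra exploration in each copy then lets us price the other copy without bias and within the required range. Finally, impressions are thinned so that the quotas are delivered exactly in expectation.

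**Our Contributions**

- We give an exactly truthful mechanism with regret $O(s\sqrt{mT}\log^{3/2}T)$ for multi-parameter advertisers under any downward-closed constraint (Theorem 1).
- Every price is posted before the impression, is charged only on a click, and lies between zero and the bid. In every realization, the platform pays no rebate and a truthful advertiser makes no loss.
- Expected revenue is within $O(s^2\sqrt{mT}\log^{3/2}T)$ of the revenue of the Vickrey–Clarke–Groves (VCG) auction with known rates (Corollary 1).
- Withholding impressions is necessary, already for one advertiser with two ads (Theorem 2).

We do not determine the optimal dependence on $s$. The lower bound known without incentives is $\Omega(\sqrt{smT})$.

### 1.1 Related Work

**Single-Parameter Bandit Mechanisms:** Babaioff et al. (2014) and Devanur and Kakade (2009) prove $\Omega(T^{2/3})$ bounds on welfare and revenue regret, respectively, for deterministic mechanisms that are truthful for every click realization. Babaioff et al. (2015) reach the $\sqrt T$ welfare rate through randomization and rebates. Wilkens and Sivan (2012) show that the resulting trade-off between welfare and payment variability is optimal among black-box reductions. A recent preprint (arXiv:2612.32604) treats monotone allocation with adversarial clicks. Das Sarma et al. (2010) and Gatti et al. (2015) study several slots with one value per advertiser.

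**Multi-Parameter Mechanisms:** The closest work is Babaioff et al. (2013), which introduces the single-slot case of our model. It shows that truthfulness for every click realization essentially prevents the allocation from using the bids, and it proposes the notion of truthfulness adopted here. Dughmi et al. (2017) obtain exact incentive compatibility from samples that do not count as allocations. Kandasamy et al. (2023) learn VCG outcomes for agents who do not know their own values.

**Combinatorial Semi-Bandits:** Without incentives, Kveton et al. (2015) prove regret $\widetilde O(\sqrt{smT})$ and a lower bound of order $\sqrt{smT}$. The lower bound uses disjoint groups of $s$ perfectly correlated arms, so it also holds when subsets of a group may be shown.

**Techniques:** Several of our ingredients have precedents. Reserving rounds for the samples of one ad appears in Babaioff et al. (2015). Lowering a price by an amount tied to a confidence width appears in Erginbas et al. (2022). Thinning an allocation to secure truthfulness appears in Lavi and Swamy (2011) and, for clicks, in Liu et al. (2026). Our price estimator combines random truncation (Rhee and Glynn, 2015) with the monotone bounds used in Bernoulli factories (Łatuszyński et al., 2011).

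## 2 PROBLEM SETTING

We write $[m]=\{1,\dots,m\}$. For a vector $y$ and a set $S$, we write $y(S)=\sum_{e\in S}y_e$.

The ads $[m]$ are partitioned among agents, and agent $i$ owns the set $\mathcal I_i$. A click on ad $e$ is worth $v_e\in[0,1]$ to its owner and occurs with unknown probability $\mu_e$. The sets of ads that can be shown together, called *slates*, form a family $\mathcal X\subseteq2^{[m]}$. We let $s=\max_{S\in\mathcal X}|S|$. An ad may stand for a creative placed in a particular slot. Taking $\mathcal X$ to be a family of matchings then models arbitrary slot-dependent click-through rates.

### 2.1 Optimal Allocations and Prices

Let $x_e=v_e\mu_e$. The optimal welfare per round, with and without agent $i$, is
$$W^*=\max_{S\in\mathcal X}x(S),\qquad W^*_{-i}=\max_{S\in\mathcal X}x(S\setminus\mathcal I_i).$$
With known rates, the VCG auction is truthful and attains $W^*$. Its revenue per round is
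$$P^*=W^*-\sum_i\left(W^*-W^*_{-i}\right).$$

### 2.2 Problem Formulation

The agents submit bids $b\in[0,1]^m$ once. In each of $T\ge2$ rounds, the mechanism chooses a slate $S_t$ and prices $(p^t_e)_{e\in S_t}$ using the bids, its past observations and its own randomness. It then observes the clicks $(R^t_e)_{e\in S_t}$ and charges $p^t_eR^t_e$ to the owner of $e$.

**Definition 1.** A mechanism has *admissible prices* if $0\le p^t_e\le b_e$ always. It is *truthful* if, for every click distribution, every agent $i$, all values of that agent and all bids of the other agents, the expected utility
$$\mathbb E\sum_{t=1}^T\sum_{e\in S_t\cap\mathcal I_i}(v_e-p^t_e)R^t_e$$
is maximized by bidding $b_e=v_e$ for all $e\in\mathcal I_i$.

The expectation is over the clicks and the mechanism's randomness. Babaioff et al. (2013) call this stochastic truthfulness. It protects even against agents who know $\mu$.

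**Definition 2.** The welfare regret under truthful bids is
$$\mathcal R(T)=TW^*-\mathbb E\sum_{t=1}^Tx(S_t).$$

## 3 METHODOLOGY

The mechanism requires two assumptions.

**Assumption 1.** The click vectors $R^t\in\{0,1\}^m$ are independent and identically distributed across rounds, with mean $\mu$. Their coordinates may be dependent.

**Assumption 2.** The family $\mathcal X$ contains all singletons and is closed under taking subsets.

Set
$$\Lambda=5\ln T,\qquad n_\ell=16^\ell\left\lceil\sqrt{\Lambda T/m}\right\rceil,\qquad w_\ell=\sqrt{\Lambda/n_\ell},\qquad\varepsilon_\ell=16sw_\ell .$$
Both $w_\ell$ and $\varepsilon_\ell$ shrink by a factor of four at each level. If $n_0>T/(20m)$, the mechanism shows nothing. Otherwise, let $L$ be the largest integer with $n_L\le T/(20m)$. We assume the second case except where stated.

### 3.1 Quotas

Each ad $e$ has a *table* of $H=1+2\sum_{\ell=0}^Ln_\ell$ independent Bernoulli$(\mu_e)$ bits. The table consists of a spare bit $Y_e$ and, at each level $\ell=0,\dots,L$, two rows of length $n_\ell$. The sums of these rows are $A_{e\ell}$ and $B_{e\ell}$. We define all quantities from complete tables, and show later that the mechanism needs only the rows it has observed.

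Write $\alpha_{e\ell}=A_{e\ell}/n_\ell$. Call $e$ *active* if $\alpha_{e0}\ge100w_0^2$. An inactive ad has quota $q_{e\ell}=0$ at every level. For an active ad, set
$$q_{e0}=\max\{\alpha_{e0}/2,\ \alpha_{e0}-2w_0\},$$
$$q_{e\ell}=\max\big\{q_{e,\ell-1},\ \min\{\alpha_{e\ell}-2w_\ell,\ q_{e,\ell-1}+3w_{\ell-1}\}\big\}.$$
The quotas do not depend on the bids. The second row converts a quota into a *display rate*,
$$\theta_{e\ell}=q_{e\ell}\,\frac{n_\ell+1}{B_{e\ell}+1}.$$

For $r\in[0,1]$, call a table *$r$-typical* if, at every level $\ell$, both row means are within $\min\{w_\ell,\ r/10+6w_\ell^2\}$ of $r$.

**Lemma 1.**

(a) For every table and all $h\le\ell$, we have $0\le q_{eh}\le q_{e\ell}\le\min\{1,\ q_{eh}+4w_h\}$.

(b) If the table of $e$ is $r$-typical, then $r-27w_\ell\le q_{e\ell}\le r$ for all $\ell$. If $e$ is also active, then $B_{e\ell}>0$ and $\theta_{e\ell}\in[1/4,1]$ for all $\ell$.

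(c) Suppose the table of each ad $e$ consists either of independent Bernoulli$(r_e)$ bits or of a uniformly random arrangement of $r_eH$ ones. With probability at least $1-T^{-4}$, the table of every ad $e$ is $r_e$-typical.

Part (a) has no failure probability. This is what allows the mechanism to stop sampling an ad without affecting truthfulness.

### 3.2 Allocation and Pricing

Let $K=\lceil\log_2T\rceil$. Put $\pi_j=2^{-j}$ for $1\le j<K$ and $\pi_K=2^{1-K}$. Draw $J_1,J_2$ independently from $\pi$, and define the *multipliers* $\kappa_c=2^{J_c}$. Each has mean $K+1$.

Phase $\ell$ consists of $2m$ blocks $\beta=(\ell,c,f)$, one for each copy $c\in\{1,2\}$ and each *featured* ad $f$. For $\ell<L$, a block lasts $M_\ell=8n_{\ell+1}$ rounds. The length $M_L$ is the largest integer for which the last phase fits in the horizon.

Define the scores $y^\ell_e=b_eq_{e\ell}$. Block $\beta$ selects the slate $S_\beta$ that maximizes
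$$F_\beta(S)=y^\ell(S)+\kappa_c\varepsilon_\ell\mathbf 1\{f\in S\},$$
with ties broken by a fixed order on $\mathcal X$. The second term is the exploration discount.

For agent $i$, let
$$F^{-i}_\beta(S)=y^\ell(S\setminus\mathcal I_i)+\kappa_c\varepsilon_\ell\mathbf 1\{f\in S\}.$$
The reported value of its quotas and its VCG payment for them are
$$W_{\beta i}=y^\ell(S_\beta\cap\mathcal I_i),\qquad P_{\beta i}=\max_SF^{-i}_\beta(S)-F^{-i}_\beta(S_\beta).\tag{1}$$
Since $F_\beta^{-i}\le F_\beta$, we have $0\le P_{\beta i}\le W_{\beta i}$.

The maximum in (1) may involve unobserved rows. To describe what is observed, define the gap and the *depth* of an ad by
$$g_{e\ell}=\max_Sy^\ell(S)-\max_{S\ni e}y^\ell(S),\qquad h_e(\kappa)=\min\big(\{\ell<L:g_{e\ell}\ge\kappa\varepsilon_\ell\}\cup\{L\}\big).$$
The *truncated scores* are $y^{\ell,\kappa}_e=y_e^{\min\{\ell,h_e(\kappa)\}}$. They are nondecreasing in $\kappa$ and never exceed $y^\ell_e$.

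Fix $\beta=(\ell,c,f)$ and $i$. If $W_{\beta i}=0$, the agent's prices in this block are zero. Otherwise, for $j=1,\dots,K$, let
$$z_j=\frac{\max_S\big[y^{\ell,\max\{\kappa_c,2^j\}}(S\setminus\mathcal I_i)+\kappa_c\varepsilon_\ell\mathbf 1\{f\in S\}\big]-F^{-i}_\beta(S_\beta)}{W_{\beta i}}.$$
Set $u_0=0$ and $u_j=\min\{z_j,\ u_{j-1}+\pi_j\}$. Let $J=J_{3-c}$ be the index of the *other* copy. Each ad $e\in S_\beta\cap\mathcal I_i$ is priced at
$$p_{\beta e}=b_e\,\frac{u_J-u_{J-1}}{\pi_J}.\tag{2}$$

**Algorithm 1: Quotas with Audited Prices**

1. With probability $1/T$, run the make-up branch of Section 3.3 and stop. Otherwise continue with the main branch below.
2. Draw $J_1,J_2$. Show each ad alone $2n_0$ times at price zero, and fill its level-0 rows with the outcomes.
3. For $\ell=0,\dots,L$, and for each block $\beta=(\ell,c,f)$ in a fixed order:
   - Compute $S_\beta$ and the prices (2).
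   - If an active $e\in S_\beta$ has $\theta_{e\ell}\notin[1/4,1]$, halt and show nothing further.
   - Draw $U$ uniformly from $[0,1)$. Show each $e\in S_\beta$ at price $p_{\beta e}$ in the first $\lfloor\theta_{e\ell}M_\ell+U\rfloor$ rounds of the block.
   - If $\ell<L$, the ad $f$ is active and in $S_\beta$, and its level-$(\ell+1)$ rows are empty, fill them with its first $2n_{\ell+1}$ outcomes in this block.

**Lemma 2.** The main branch is feasible. The slate, display rates and prices of each block it reaches can be computed from rows filled before the current phase.

**Lemma 3.** The prices (2) are admissible. For every block $\beta=(\ell,c,f)$ and agent $i$,
$$\mathbb E\Big[\sum_{e\in S_\beta\cap\mathcal I_i}q_{e\ell}\,p_{\beta e}\ \Big|\ \text{tables},\ J_c\Big]=P_{\beta i}.$$

### 3.3 Exact Delivery of the Quotas

The main branch delivers slightly fewer clicks than the quotas promise. It may halt, and the conversion to display rates has a small bias. The make-up branch supplies the difference.

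Let $\chi_\beta$ indicate that the main branch would play block $\beta$ on the given tables and multipliers. Define
$$d_{\beta e}=M_\ell\,\mathbf 1\{e\in S_\beta\}\Big[(1-\chi_\beta)Y_e\theta_{e\ell}+(1-Y_e)\,q_{e\ell}\mathbf 1\{B_{e\ell}=0\}\Big],$$
$$D_e=\sum_\beta d_{\beta e},\qquad G_e=\sum_\beta p_{\beta e}d_{\beta e}.$$
Appendix C shows that $\mathbb ED_e$ and $\mathbb EG_e$ are exactly the missing clicks and payments.

For a vector $k\in\{0,\dots,H\}^m$, consider independent tables in which ad $f$ has $k_f$ ones arranged uniformly at random. Call this collection *irregular* if the table of some $f$ is not $(k_f/H)$-typical. Let $\varphi(k)$ be the probability of this event.

The make-up branch first shows each ad alone $H$ times at price zero. It then uses one round for each ad $e$, as follows.

1. For $f\ne e$, let $k_f$ be the number of clicks in the $H$ free impressions of $f$. Let $k_e$ be one plus the number of clicks in the first $H-1$ free impressions of $e$.
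2. If $\varphi(k)>0$, simulate tables with totals $k$, conditioned on being irregular. Draw fresh multipliers and evaluate $D_e$ and $G_e$.
3. Show $e$ at price $G_e/D_e$ with probability $(T-1)H\varphi(k)D_e/k_e$. If $\varphi(k)=0$ or $D_e=0$, show nothing.

**Lemma 4.** The make-up branch is feasible and has admissible prices. Under Algorithm 1, the expected number of clicks on $e$ and the expected payment for $e$ are exactly
$$\gamma\mu_e+\Big(1-\frac1T\Big)\mathbb E\sum_{\beta:\,e\in S_\beta}M_\ell q_{e\ell}
\qquad\text{and}\qquad
\Big(1-\frac1T\Big)\mathbb E\sum_{\beta:\,e\in S_\beta}M_\ell q_{e\ell}\,p_{\beta e},$$
where $\gamma=2n_0(1-1/T)+H/T$ does not depend on the bids.

In expectation, each agent therefore faces a fixed mixture of VCG auctions for quotas. This yields the main result.

**Theorem 1.** Under Assumptions 1 and 2, QAP is truthful and has admissible prices. For an absolute constant $C$,
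$$\mathcal R(T)\le C\,s\sqrt{mT}\,\ln^{3/2}T.$$

**Corollary 1.** Under truthful bids, the expected revenue of QAP differs from $TP^*$ by $O(s^2\sqrt{mT}\ln^{3/2}T)$.

With one slot, both bounds are $\widetilde O(\sqrt{mT})$. Appendix F gives a polynomial-time implementation from an oracle for linear optimization over $\mathcal X$.

### 3.4 Withholding Impressions Is Necessary

An ordinary bandit algorithm plays an arm in every round. No payment rule can give such an algorithm the guarantees of Theorem 1.

**Theorem 2.** Consider one agent with two ads, and a mechanism that shows exactly one ad in every round. Its payment may be any nonnegative function of the bids, the observed clicks and its randomness. If the mechanism is truthful and always gives a truthful agent nonnegative expected utility, then the supremum of its regret over all instances is at least $T/2$.

## 4 CONCLUSION

A platform can learn click-through rates at the $\sqrt T$ rate while remaining exactly truthful for advertisers with many private values. It can do so under any downward-closed constraint and with per-click prices between zero and the bid, provided that it may withhold impressions. Whether these requirements force the extra factor $\sqrt s$ over non-strategic learning remains open.

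# Supplementary Materials

## A CONSTRUCTION OF THE QUOTAS

**Proof of Lemma 1.** We drop the index $e$.

(a) By construction, the quotas are nonnegative, nondecreasing and at most one. Moreover, $q_\ell-q_h\le3\sum_{j\ge h}w_j=4w_h$.

(b) Suppose first that the ad is inactive. Then $0.9r-6w_0^2\le\alpha_0<100w_0^2$, so $r\le118w_0^2$. Since
$$w_0^2=\Lambda/n_0\le\sqrt{\Lambda m/T}\le w_L/\sqrt{20},$$
we get $r\le27w_\ell$ for every $\ell\le L$. This proves the claim for $q_\ell=0$.

Suppose next that the ad is active. Then $1.1r+6w_0^2\ge100w_0^2$, so $w_0^2\le r/85$. Every row mean therefore lies in $[0.8r,1.2r]$. We claim that
$$\max\{0.4r,\ r-3w_\ell\}\le q_\ell\le\max\{0.6r,\ r-w_\ell\}.\tag{3}$$
Typicality gives $\alpha_\ell-2w_\ell\in[r-3w_\ell,\ r-w_\ell]$, which proves (3) for $\ell=0$. If (3) holds at $\ell-1$, then $q_{\ell-1}+3w_{\ell-1}\ge r$. Hence $q_\ell=\max\{q_{\ell-1},\alpha_\ell-2w_\ell\}$, and (3) holds at $\ell$.

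Finally, $B_\ell/n_\ell\ge\max\{0.8r,\ r-w_\ell\}>0$ and $1/n_\ell\le w_0^2\le r/85$. Together with (3), this gives
$$q_\ell\le\frac{B_\ell}{n_\ell}\le\frac{B_\ell+1}{n_\ell+1}\le1.2r+\frac r{85}\le4q_\ell .$$
Thus $\theta_\ell\in[1/4,1]$.

(c) Let $\bar R$ be the mean of $n$ independent Bernoulli$(r)$ bits. The inequalities of Hoeffding and Bernstein give
$$\Pr\Big(|\bar R-r|>\sqrt{\Lambda/n}\Big)\le2e^{-2\Lambda},\qquad
\Pr\Big(|\bar R-r|>\sqrt{2r\Lambda/n}+\tfrac{2\Lambda}{3n}\Big)\le2e^{-\Lambda}.$$
Both are proved by bounding moment generating functions. By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Both bounds therefore also hold for a row of a uniformly arranged table.

Since $\sqrt{2r\Lambda/n}\le r/10+5\Lambda/n$, each row violates typicality with probability at most $4T^{-5}$. There are $2m(L+1)$ rows, and $L+1\le n_L\le T/(20m)$. A union bound completes the proof. ∎

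## B PROOFS FOR ALLOCATION AND PRICING

All statements in this section hold for every realization of the tables.

### B.1 Truncated Scores

**Lemma 5.** Let $\kappa\ge1$.

(a) If $h=h_e(\kappa)<\ell$, then $g_{e\ell}\ge\frac34\kappa\varepsilon_h$.

(b) Let $f\in[m]$ and $0\le\sigma\le\kappa\varepsilon_\ell$. Replacing $y^\ell$ by $y^{\ell,\kappa}$ in $y^\ell(S)+\sigma\mathbf 1\{f\in S\}$ changes neither the maximum nor the set of maximizers. Every ad $e$ in a maximizer has $h_e(\kappa)\ge\ell$.

**Proof.** By Lemma 1(a), every slate satisfies
$$0\le y^\ell(S)-y^h(S)\le4sw_h=\varepsilon_h/4.$$
Hence $g_{e\ell}\ge g_{eh}-\varepsilon_h/4\ge(\kappa-\frac14)\varepsilon_h$, which proves (a).

A maximizer $S$ in (b) satisfies $y^\ell(S)\ge\max_{S'}y^\ell(S')-\sigma$. Each $e\in S$ therefore has $g_{e\ell}\le\kappa\varepsilon_\ell$. If $h_e(\kappa)<\ell$, part (a) would give $g_{e\ell}\ge3\kappa\varepsilon_\ell$, a contradiction. Truncation thus preserves the value of every maximizer and increases the value of no slate. This proves (b). ∎

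### B.2 Feasibility

**Proof of Lemma 2.** The warm-up and the phases before $L$ take
$$2mn_0+16m\sum_{\ell=1}^Ln_\ell\le18mn_L\le T$$
rounds. In a played block, all selected ads have display rate at most one, and every displayed set is a subset of $S_\beta$. If $\ell<L$, each selected active ad is shown at least $M_\ell/4=2n_{\ell+1}$ times, which is enough to fill its next rows.

Put $\bar\kappa=\max\{\kappa_1,\kappa_2\}$. We show by induction that the following hold whenever phase $\ell$ begins.

1. Every active ad $e$ has its rows filled through level $\min\{\ell,h_e(\bar\kappa)\}$.
2. For every $e$ and every $\kappa\in[1,\bar\kappa]$, the number $\min\{\ell,h_e(\kappa)\}$ can be computed from the filled rows.

Both statements hold for $\ell=0$. Suppose they hold for some $\ell<L$. Inactive ads have zero scores, so $y^{\ell,\kappa}$ is computable for all $\kappa\in[1,\bar\kappa]$. We have $h_e(\kappa)\ge\ell+1$ exactly when $h_e(\kappa)\ge\ell$ and $g_{e\ell}<\kappa\varepsilon_\ell$. The last inequality is equivalent to
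$$\max_S\big[y^\ell(S)+\kappa\varepsilon_\ell\mathbf 1\{e\in S\}\big]>\max_Sy^\ell(S).\tag{4}$$
By Lemma 5(b), both sides can be computed from $y^{\ell,\kappa}$. This gives statement 2 for $\ell+1$.

If $h_e(\bar\kappa)\ge\ell+1$, then (4) holds with $\kappa=\bar\kappa$. Hence $e$ is selected in the block that features it in the copy with multiplier $\bar\kappa$. This gives statement 1 for $\ell+1$.

By Lemma 5(b), $S_\beta$ can now be computed from $y^{\ell,\kappa_c}$, and its active ads have their level-$\ell$ rows filled. These rows determine their display rates, $W_{\beta i}$ and $F_\beta^{-i}(S_\beta)$. The price (2) uses $z_j$ only for $j\le J_{3-c}$, and for these indices $\max\{\kappa_c,2^j\}\le\bar\kappa$. ∎

### B.3 Unbiased Admissible Prices

**Proof of Lemma 3.** Write $W=W_{\beta i}$. If $W=0$, then $P_{\beta i}=0$ and the claim is immediate. Otherwise let $z=P_{\beta i}/W$. We first prove
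$$0\le z_1\le\dots\le z_K=z\le1,\qquad z-z_j\le2^{-j}.\tag{5}$$

By Lemma 5(b), truncation at any multiplier at least $\kappa_c$ preserves the scores in $S_\beta$. Hence $z_j\ge0$. The sequence is nondecreasing because the truncated scores are. All gaps are at most $s$, whereas $2^K\varepsilon_h>s$ for every $h\le L$. Thus $h_e(2^K)=L$ for every $e$, and $z_K=z$.

For the error bound, put $\sigma=\kappa_c\varepsilon_\ell$ and $\kappa=\max\{\kappa_c,2^j\}$. Let $S'$ maximize $F_\beta^{-i}$. Then
$$y^\ell(S')+\sigma\ge F^{-i}_\beta(S')\ge F_\beta(S_\beta)-W\ge\max_Sy^\ell(S)-W.$$
Every $e\in S'$ therefore has $g_{e\ell}\le W+\sigma$.

Suppose such an ad has $h=h_e(\kappa)<\ell$. Then $\sigma\le\kappa\varepsilon_h/4$, and Lemma 5(a) implies $W\ge\kappa\varepsilon_h/2$. Truncation lowers the score of this ad by at most
$$4w_h=\frac{\varepsilon_h}{4s}\le\frac{W}{2s\kappa}.$$
The other scores in $S'$ are unchanged. Summing over at most $s$ ads gives $z-z_j\le1/(2\kappa)\le2^{-j}$, which proves (5).

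By (5), $u_{j-1}\le z_j$, so $0\le u_j-u_{j-1}\le\pi_j$. The prices are therefore admissible. Starting from $z-u_0\le1$, induction gives, for $j<K$,
$$z-u_j=\max\{z-z_j,\ z-u_{j-1}-2^{-j}\}\le2^{-j}.$$
In particular $u_{K-1}+\pi_K\ge z$, so $u_K=z$.

The sequence $(u_j)$ depends only on the bids, the tables and $J_c$. The index $J=J_{3-c}$ is independent of these. Averaging over it,
$$\mathbb E_J\,\frac{u_J-u_{J-1}}{\pi_J}=\sum_{j=1}^K(u_j-u_{j-1})=z.$$
Multiplying by $W=\sum_{e\in S_\beta\cap\mathcal I_i}b_eq_{e\ell}$ proves the lemma. ∎

## C PROOFS FOR EXACT DELIVERY AND TRUTHFULNESS

We use two consequences of Assumption 1.

First, slates and prices are chosen before the current clicks. Hence $R^t_e$ may be replaced by $\mu_e$ when computing expected clicks and payments.

Second, the main branch records at most one bit per round, chooses its cell before that round, and ignores all other clicks. Its decisions therefore have the same law as if independent complete tables were drawn in advance and read when needed. The joint law of these tables and the multipliers does not depend on the bids.

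**Proof of Lemma 4.**

*Main branch.* If $B\sim\mathrm{Bin}(n,\mu)$, the binomial theorem gives
$$\mu\,\mathbb E\frac{n+1}{B+1}=1-(1-\mu)^{n+1}.$$
Let $\mathcal F$ be the $\sigma$-field generated by the multipliers and all sums $A_{f\ell}$. Quotas, slates and prices are $\mathcal F$-measurable, whereas $B_{e\ell}$ and $Y_e$ are independent of $\mathcal F$ and of each other. Therefore
$$\mathbb E\big[Y_e\theta_{e\ell}+(1-Y_e)q_{e\ell}\mathbf 1\{B_{e\ell}=0\}\ \big|\ \mathcal F\big]=q_{e\ell}.\tag{6}$$

Given the tables and multipliers, the expected number of impressions of $e$ in block $\beta$ is
$$I_{\beta e}=M_\ell\mathbf 1\{e\in S_\beta\}\chi_\beta\theta_{e\ell}.$$
Let $\psi$ be either $1$ or $p_{\beta e}$. The product $\psi I_{\beta e}$ does not involve $Y_e$. By (6),
$$\mu_e\mathbb E[\psi I_{\beta e}]=\mathbb E[\psi Y_eI_{\beta e}]
=\mathbb E\big[\psi M_\ell\mathbf 1\{e\in S_\beta\}q_{e\ell}\big]-\mathbb E[\psi d_{\beta e}].$$
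After summing over blocks, the main branch falls short of the promised clicks by $\mathbb ED_e$ and of the promised payments by $\mathbb EG_e$.

*Feasibility of the make-up branch.* The branch uses $m(H+1)\le5mn_L\le T$ rounds. Every $d_{\beta e}$ is nonnegative, so $0\le G_e\le b_eD_e$ and the price is admissible. Since $\theta_{e\ell}\le n_L+1\le T$, we have $D_e\le T^2$. Lemma 1(c) gives $\varphi(k)\le T^{-4}$. As $H\le T$ and $k_e\ge1$, the display probability is at most one.

*Contribution of the make-up branch.* Let $\bar D_e(k)$ be the expectation of $D_e$ over the multipliers and uniformly arranged tables with totals $k$. Independent Bernoulli tables are uniformly arranged given their totals. Hence
$$\mathbb ED_e=\mathbb E\bar D_e(k'),$$
where the coordinates $k'_f\sim\mathrm{Bin}(H,\mu_f)$ are independent.

If the tables are not irregular, Lemma 1(b) shows that the main branch never halts and that all active ads have $B_{e\ell}>0$. In that case $D_e=0$. Consequently, the simulated quantity $\varphi(k)D_e$ has conditional mean $\bar D_e(k)$. Also, $\bar D_e(k)=0$ whenever $k_e=0$, because $e$ is then inactive.

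For the vector $k$ built by the make-up branch and every $1\le j\le H$,
$$\mu_e\frac Hj\Pr(k_e=j)=\frac Hj\binom{H-1}{j-1}\mu_e^j(1-\mu_e)^{H-j}=\Pr(k'_e=j).$$
Its other coordinates are independent of $k_e$ and have the same joint law as those of $k'$. The extra impression of $e$ thus yields
$$(T-1)\,\mu_e\,\mathbb E\big[H\bar D_e(k)/k_e\big]=(T-1)\,\mathbb ED_e$$
expected clicks. The same calculation with $G_e$ gives expected payment $(T-1)\mathbb EG_e$.

Weighting the two branches by $1-1/T$ and $1/T$ cancels both shortfalls. The free impressions contribute $\gamma\mu_e$ clicks. ∎

**Proof of Theorem 1: incentives.** If $n_0>T/(20m)$, the mechanism shows nothing and both properties are trivial. Otherwise admissibility follows from Lemmas 3 and 4.

Fix agent $i$, its values and the other bids. By the same two lemmas and (1), its expected utility under any report is
$$\gamma\sum_{e\in\mathcal I_i}v_e\mu_e+\Big(1-\frac1T\Big)\sum_\beta M_\ell\,
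\mathbb E\Big[\sum_{e\in S_\beta\cap\mathcal I_i}v_eq_{e\ell}+F_\beta^{-i}(S_\beta)-\max_SF^{-i}_\beta(S)\Big].$$
Fix the tables and multipliers. Neither the quotas nor the function $F^{-i}_\beta$ depends on the agent's report, so the report affects the bracket only through $S_\beta$. Under a truthful report, $S_\beta$ maximizes the bracket over all slates. This holds simultaneously for every block, so truthful bidding maximizes expected utility. ∎

## D REGRET AND REVENUE BOUNDS

**Proof of Theorem 1: regret.** If $n_0>T/(20m)$, then $T/m<20\sqrt{\Lambda T/m}+20$. This implies $\sqrt{T/m}\le21\sqrt\Lambda$, and hence
$$\mathcal R(T)\le sT\le21s\sqrt{\Lambda mT}.$$

Otherwise $T/(320m)<n_L\le T/(20m)$. The number of rounds outside the blocks is at most $2m(n_0+1)\le8\sqrt{\Lambda mT}$. Furthermore,
$$\sum_\beta M_\ell w_\ell\le256m\sum_{\ell<L}\sqrt{\Lambda n_\ell}+Tw_L\le40\sqrt{\Lambda mT}.\tag{7}$$

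Let $\mathcal E$ be the event that the table of every $e$ is $\mu_e$-typical. By Lemma 1, $\Pr(\mathcal E)\ge1-T^{-4}$, and on $\mathcal E$ truthful bids give $0\le x_e-y^\ell_e\le27w_\ell$. Define
$$\eta_\beta=27sw_\ell+\kappa_c\varepsilon_\ell,\qquad\text{so that}\qquad\mathbb E\eta_\beta=(16K+43)\,sw_\ell .$$
Comparing $S_\beta$ with an optimal slate shows that, on $\mathcal E$,
$$0\le W^*-y^\ell(S_\beta)\le\eta_\beta.\tag{8}$$

By Lemma 4, expected welfare is at least $(1-1/T)\,\mathbb E\sum_\beta M_\ell y^\ell(S_\beta)$. The factor $1-1/T$ and the complement of $\mathcal E$ each cost at most $s$. Using (7) and (8),
$$\mathcal R(T)\le2s+8s\sqrt{\Lambda mT}+40(16K+43)\,s\sqrt{\Lambda mT}.$$
Both $K$ and $\Lambda$ are $O(\ln T)$, which proves the bound. ∎

**Proof of Corollary 1.** If the mechanism shows nothing, the difference is at most $sT\le21s\sqrt{\Lambda mT}$. Otherwise, by Lemmas 3 and 4, expected revenue equals
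$$\Big(1-\frac1T\Big)\mathbb E\sum_\beta M_\ell\sum_iP_{\beta i}.$$
By (1),
$$\sum_iP_{\beta i}=y^\ell(S_\beta)-\sum_i\Big(\max_S F_\beta(S)-\max_S F_\beta^{-i}(S)\Big).$$

On $\mathcal E$, both $\max F_\beta-W^*$ and $\max F_\beta^{-i}-W^*_{-i}$ lie in $[-27sw_\ell,\ \kappa_c\varepsilon_\ell]$. The $i$-th term in the last sum therefore differs from $W^*-W^*_{-i}$ by at most $\eta_\beta$. Both quantities vanish unless $i$ owns an ad in $S_\beta$ or in a fixed optimal slate. There are at most $2s$ such agents. Together with (8), this gives
$$\Big|\sum_iP_{\beta i}-P^*\Big|\le(2s+1)\eta_\beta\qquad\text{on }\mathcal E.$$
Both revenues always lie in $[0,s]$. Summing with (7), and accounting for the other rounds and events as in the regret bound, proves the claim. ∎

## E PROOF OF THE LOWER BOUND

**Proof of Theorem 2.** Let the two ads have independent clicks. Write $N_e(b,\mu)$ for the expected number of impressions of ad $e$, and $P(b,\mu)$ for the expected payment. Then $N_1+N_2=T$. Nonnegative utility at value zero, together with nonnegative payments, gives $P(0,\mu)=0$.

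Fix $b\in(0,1]^2$ and take $\mu^\circ=(b_2/2,\ b_1/2)$. At these rates, an agent with values $b$ values both kinds of impression equally. Every report gives it the same expected value, so truthfulness implies
$$P(b,\mu^\circ)\le P(0,\mu^\circ)=0.$$
Every click array in $\{0,1\}^{2\times T}$ has positive probability under $\mu^\circ$. Since payments are nonnegative, the expected payment at bid $b$ is zero on each array. Hence $P(b,\mu)=0$ for all $\mu$ and all $b\in(0,1]^2$.

Now take $b,b'\in(0,1]^2$. There is a nonempty open set of rates $\mu$ at which ad 1 is strictly more valuable per impression under both value vectors. Neither report is charged. Truthfulness in both directions therefore forces $N_1(b,\mu)=N_1(b',\mu)$ on this set. Both sides are polynomials in $\mu$, as one sees by conditioning on the click array. They thus agree on all of $[0,1]^2$.

Finally, take $\mu=(1,1)$, $b=(1,\delta)$ and $b'=(\delta,1)$ with $0<\delta<1$. The two instances have the same expected allocation, and their regrets are $(1-\delta)N_2$ and $(1-\delta)N_1$. One of these is at least $(1-\delta)T/2$. Letting $\delta\to0$ completes the proof. ∎

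## F IMPLEMENTATION

Suppose an oracle returns the first maximizer of $y(S)$ over $\mathcal X$, in a fixed order, for any nonnegative vector $y$. Depths, slates and prices then require polynomially many oracle calls in $m$ and $T$. The same holds for $D_e$ and $G_e$, which depend on the tables only through row sums and spare bits.

It remains to compute $\varphi(k)$ and to sample irregular tables. For ad $f$, let $\mathcal T_\ell$ be the set of level-$\ell$ row sums allowed by $(k_f/H)$-typicality. The number of typical tables with total $k_f$ is the coefficient of $\xi^{k_f}$ in
$$(1+\xi)\prod_{\ell=0}^L\Bigg(\sum_{j\in\mathcal T_\ell}\binom{n_\ell}{j}\xi^j\Bigg)^2 .$$
Dividing by $\binom H{k_f}$ and multiplying over ads gives $1-\varphi(k)$.

The same calculation gives the conditional probability of irregularity after any collection of row sums and spare bits has been fixed. These variables can therefore be sampled one at a time from their exact law conditioned on irregularity. The whole mechanism uses $\mathrm{poly}(m,T)$ arithmetic operations, random draws and oracle calls.
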